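\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\textsc{Rec-APC}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Recommendation Policies under Churn Always Converge,\\ but Can Take Exponentially Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system faces a user of unknown type who leaves after the first recommendation they dislike. Keinan and Ben-Porat proved that optimal policies eventually repeat one category, provided the preference matrix is free of certain ties. We remove this assumption. In every instance, every optimal policy switches at most $(1/\gamma)^{O(\min\{|M|,|K|\})}$ times, whatever the prior. Here $M$ is the set of user types, $K$ is the set of categories, and $\gamma$ is the resolution of the matrix entries. We show that the exponential growth is unavoidable, even at constant resolution. For the instances covered by earlier work, we also bound the round at which convergence occurs. With a fixed number $n\ge3$ of types, $n+1$ categories and a prior bounded away from zero, its worst-case value is $\Theta\big((\gamma^{-1}\ln\gamma^{-1})^{n}\big)$.
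\end{abstract}

\section{Introduction}

A recommender system (RS) that cannot recognize its users must learn about each of them within a single session. It may know which groups make up its audience and what each group tends to like. But it can identify the group of the current user only by making recommendations, and one bad recommendation can end the session. Keinan and Ben-Porat~\cite{KB1} formalized this situation as Recommendation with Aggregated Preferences under Churn (\prob).

Their main theorem~\cite[Theorem~4.1]{KB1} says that exploration ends: if all entries of the preference matrix are distinct, an optimal policy is constant from some finite round $T$ onward. The proof extends to \emph{well-separated} instances, in which every category distinguishes every two user types and every type has a unique favorite~\cite{KB1,KB2}. It shows that the RS becomes nearly certain of the user's type, and then recommends that type's favorite.

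This leaves two questions. The first is what happens when there are ties. These arise easily: if probabilities are rounded to whole percentages, no instance with more than $100$ types is well-separated. With ties, the RS may never learn the type. Even if it does, that type may have several favorites, and the choice among them then depends on types whose posterior probability tends to zero. The second question is how large $T$ can be. Convergence is fast in the experiments of~\cite{KB1,KB2}, but their theorems give no explicit bound on $T$. In this paper, we answer both questions.

\subsection{Our contribution}

We state our bounds in terms of the \emph{resolution} $\gamma$, a lower bound on the distance between unequal numbers among $0$, $1$ and the matrix entries. Equal entries are allowed, so every instance has a positive resolution.

Our first result is convergence without any separation assumption. We count the \emph{switches} of a policy, that is, the changes of category that affect some user who may still be present.

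\begin{theorem}[Informal statement of Theorems~\ref{thm:main} and~\ref{thm:switch-lower}]
In every instance, every optimal policy switches at most $(1/\gamma)^{O(\min\{|M|,|K|\})}$ times. Some instances require $(1/\gamma)^{\Omega(|K|)}$ switches.
\end{theorem}

In the presence of ties, the \emph{time} of the last switch cannot be bounded in terms of the matrix and the smallest prior probability (Example~\ref{ex:ties}). Our second result gives such a bound for well-separated instances. Its dependence on $\gamma$ is exact, including the power of the logarithm.

\begin{theorem}[Informal statement of Theorems~\ref{thm:time} and~\ref{thm:time-lower}]
Fix $n\ge3$. Over well-separated instances with $n$ types, $n+1$ categories and prior probabilities at least $1/(50n)$, the worst-case convergence time is $\Theta\big((\gamma^{-1}\ln\gamma^{-1})^n\big)$.
\end{theorem}

\subsection{Related work}

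\paragraph{Success runs in Bernoulli bandits}
\prob{} asks for the longest expected initial run of successes in a Bayesian Bernoulli bandit. Berry and Viscusi~\cite{BV} and Berry and Fristedt~\cite{BF} studied discounted versions of this objective. If the arms are independent under the prior and the discount sequence is superregular, some optimal strategy uses a single arm forever~\cite{BF}. In our setting, the hidden type makes the arms dependent. Our results measure how many switches this dependence can force.

\paragraph{Planning under churn}
Ben-Porat et al.~\cite{BCLLM} introduced departing bandits. For two types and two categories, with departure at the first dislike, they showed that one switch suffices. The closest works are those of Keinan and Ben-Porat~\cite{KB1,KB2}, and we borrow two of their ideas. The optimal value serves as a potential whose growth is bounded below by a variance~\cite[Theorem~4.2]{KB1}, and the optimal recommendation is myopic at concentrated beliefs~\cite[Theorem~4.4]{KB1}. Their argument bounds the number of rounds with an unconcentrated belief, but not the time spent at concentrated ones. To handle ties, we prove a potential inequality that tolerates suboptimal actions and apply it recursively to sub-instances. Our proofs do not rely on any result of these papers.

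\section{Problem Definition}

This section recalls the model of~\cite{KB1}, introduces our parameters, and illustrates the effect of ties.

\subsection{The Model}

An instance consists of a finite set $M$ of $n$ user types, a finite set $K$ of categories, a prior $q\in\Delta(M)$ with smallest entry $q_{\min}>0$, and a matrix $P\in[0,1)^{K\times M}$. As in~\cite{KB1}, we exclude entries equal to $1$, since a constant policy then has infinite value.

\paragraph{Sessions and policies}
A hidden type $m$ is drawn from $q$. A policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories, and $\pi[t:]$ is its suffix from round $t$. In round $t$, the user likes $\pi_t$ with probability $P(\pi_t,m)$ and otherwise leaves. An \emph{optimal} policy maximizes the expected number of likes. We write
\[
w_t(m)=q(m)\prod_{j<t}P(\pi_j,m),\qquad y^\pi(m)=\sum_{t\ge0}\prod_{j\le t}P(\pi_j,m).
\]
Thus $w_t(m)$, the \emph{weight} of $m$, is the probability that the user has type $m$ and is present in round $t$. The expected number of likes is $\langle q,y^\pi\rangle-1$.

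\paragraph{Beliefs}
For a belief $b\in\Delta(M)$, let $p_k(b)=\sum_m b(m)P(k,m)$. If $p_k(b)>0$, the posterior after a like is $\tau(b,k)(m)=b(m)P(k,m)/p_k(b)$. Define
\[
W(b)=\max_\pi\,\langle b,y^\pi\rangle,\qquad \rho(b)=1-\frac1{W(b)}.
\]
The maximum exists because $\pi\mapsto y^\pi$ is continuous on the compact space $K^{\mathbb N}$. The number $\rho(b)$ is the constant like-probability that would give the same expected session length as an optimal policy. It lies between the smallest and largest entries of $P$.

\paragraph{Separation}
An instance has \emph{distinct preferences} (DP) if all entries of $P$ are distinct. It is \emph{well-separated} if the entries in each row are distinct and each column has a unique largest entry. Every DP instance is well-separated.

\subsection{Switches, Resolution and Depth}

If two categories agree on all types that may still be present, a policy can alternate between them at no cost. A general convergence theorem has to disregard such changes.

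\begin{definition}[Switch]
A policy \emph{switches} at round $t$ if $P(\pi_t,m)\ne P(\pi_{t+1},m)$ for some type $m$ with $w_{t+1}(m)>0$.
\end{definition}

\begin{definition}[Resolution]
An instance has \emph{resolution} $\gamma\in(0,\frac12]$ if any two unequal numbers among $0$, $1$ and the entries of $P$ differ by at least $\gamma$. We put
\[
\Lambda=\ln(e/\gamma),\qquad L=\Lambda/\gamma.
\]
\end{definition}

In particular, $1\le y^\pi(m)\le1/\gamma$. Deleting types or categories preserves the resolution.

\begin{definition}[Depth]
For a nonempty set $A\subseteq K$, let $S(A)$ be the set of types $m$ for which $P(\cdot,m)$ is not constant on $A$. The \emph{depth} of $A$ is the largest $d$ for which there are nonempty sets $A=A_0\supseteq\dots\supseteq A_d$ with $S(A_0)\supsetneq\dots\supsetneq S(A_d)$. The depth of the instance is the depth of $K$.
\end{definition}

Depth is monotone under inclusion, and it is zero exactly when $S(A)=\emptyset$. Every instance has depth at most $\min\{|M|,|K|-1\}$, and a DP instance has depth at most $1$.

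The next observation follows from the recursion $y^\pi(m)=1+P(\pi_1,m)\,y^{\pi[2:]}(m)$.

\begin{observation}\label{obs:basic}
If the policies $\pi$ and $\sigma$ agree in their first $h$ rounds, then for every type $m$,
\begin{equation}\label{eq:tail}
|y^\pi(m)-y^\sigma(m)|\le(1-\gamma)^h/\gamma.
\end{equation}
If $\pi$ is optimal, then replacing $\pi_t$ by a category $k$ cannot increase the value, that is,
\begin{equation}\label{eq:dev}
\sum_{m}w_t(m)\,y^{\pi[t+1:]}(m)\,\big(P(k,m)-P(\pi_t,m)\big)\le0.
\end{equation}
\end{observation}

Suppose that every column of $P$ has a positive entry, as in a well-separated instance with $|K|\ge2$. Then \eqref{eq:dev} implies, by induction on $t$, that an optimal policy has $w_t\ne0$ for all $t$.

\subsection{Illustrating Example}

\begin{example}\label{ex:ties}
Take two categories $k_1,k_2$, three types, $0<\theta\le\frac14$, and
\[
P=\begin{pmatrix}1/2&1/2&1/4\\ 3/4&0&0\end{pmatrix},\qquad q=\Big(\frac14+\theta,\ \frac12-\theta,\ \frac14\Big).
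\]
After $k_2$ is recommended, only the first type remains, and the only optimal continuation is to repeat $k_2$. Compared with always recommending $k_1$, moving to $k_2$ after $t$ rounds gains
\[
2^{-t}\big(2q(1)-q(2)\big)-\tfrac13\,4^{-t}q(3)=3\theta\,2^{-t}-\tfrac1{12}\,4^{-t}.
\]
This is positive exactly when $2^t>1/(36\theta)$. Hence, for small $\theta$, every optimal policy switches once, at a round that tends to infinity as $\theta\to0$. The matrix and $q_{\min}=\frac14$ stay fixed throughout. This is why we bound the number of switches in general instances.
\end{example}

\section{Convergence of Optimal Policies}\label{sec:conv}

We now state our main result, which places no condition on the matrix or the prior.

\begin{theorem}\label{thm:main}
In every \prob{} instance with resolution $\gamma$ and depth $d$, every optimal policy has fewer than
\[
\left(\frac{20\ln(e/\gamma)}{\gamma^2}\right)^{d}
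\]
switches. In particular, the bound holds with $\min\{|M|,|K|-1\}$ in place of $d$.
\end{theorem}

\begin{corollary}\label{cor:const}
Every instance has an optimal policy that is eventually constant. If the entries of $P$ are positive and no two rows are identical, or if the instance is DP, then every optimal policy is eventually constant. In a DP instance, an optimal policy changes category fewer than $20\gamma^{-2}\ln(e/\gamma)$ times.
\end{corollary}

We outline the argument here. Appendix~\ref{app:conv} contains the full proofs for this section.

\begin{proof}[\normalfont\bfseries Proof Sketch of Theorem~\ref{thm:main}]
For a belief $b$ and a category $k$ with $p_k(b)>0$, let $b'=\tau(b,k)$. Define the \emph{Bellman gap} and the \emph{gain} by
\[
\eps(b,k)=W(b)-1-p_k(b)W(b')\ge0,\qquad g(b,k)=\ln\frac{W(b')}{W(b)}+2\eps(b,k).
\]
A small gain forces most types to like $k$ with probability close to $\rho$.

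\begin{lemma}\label{lem:step}
We have $\rho(b')\ge\gamma$, $\;|\rho(b')-\rho(b)|\le g(b,k)$, and
\[
\sum_m b(m)\big(P(k,m)-\rho(b')\big)^2\le g(b,k).
\]
\end{lemma}

Over a stretch of small total gain, $\rho$ stays near a single entry of $P$. Some type must then receive exactly this entry in every round, however long the stretch is.

\begin{lemma}\label{lem:quiet}
For $s\le t\le f$, let $p_{k_t}(b_t)>0$ and $b_{t+1}=\tau(b_t,k_t)$. If $\sum_{t=s}^f g(b_t,k_t)\le\gamma^2/9$, then $P$ has an entry $v$ such that
\[
b_s\{m:P(k_s,m)=v\}>\tfrac12,\qquad b_{f+1}\{m:P(k_t,m)=v\text{ for all }s\le t\le f\}\ge\tfrac19.
\]
\end{lemma}

Such a type may be indifferent between the categories in use, so the policy can still switch. We therefore delete the indifferent types and start again with a new potential. For an interval $I$ of rounds, let $K_I=\{\pi_t:t\in I\}$. Away from the end of $I$, the policy is nearly optimal for the sub-instance with categories $K_I$ and types $S(K_I)$, however small the posterior probability of these types is. This yields the following lemma.

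\begin{lemma}\label{lem:partition}
Let $\pi$ be optimal, and let $I=[s,f]$ be a finite interval such that $w_f(m)>0$ for some $m\in S(K_I)$. Then $I$ can be partitioned into at most $20\Lambda/\gamma^2$ intervals $J$, each satisfying $S(K_J)\subsetneq S(K_I)$.
\end{lemma}

Each part has smaller depth, and induction gives the theorem.
\end{proof}

The recursion multiplies the bound at each level. This is necessary, because a category chosen for the likely types can reset the belief among the unlikely ones.

\begin{theorem}\label{thm:switch-lower}
For all integers $r,d\ge1$, there is an instance with $d+1$ categories, $2rd$ types and resolution $1/(41r)$ in which every optimal policy has at least $r^d$ switches.
\end{theorem}

Hence, for $\gamma\le1/82$ and $|K|\ge2$, the worst-case number of switches with $|K|$ categories is $(1/\gamma)^{\Theta(|K|)}$. Taking $r=2$ also shows that, at any fixed resolution $\gamma\le1/82$, the worst case over instances with at most $|M|$ types and $|K|$ categories grows as $2^{\Theta(\min\{|M|,|K|\})}$.

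\section{Convergence Time in Well-Separated Instances}\label{sec:time}

We return to the instances treated in~\cite{KB1,KB2} and make their convergence time explicit. Recall that $n=|M|$ and $L=\gamma^{-1}\ln(e/\gamma)$. The full proofs are in Appendix~\ref{app:time}.

\begin{theorem}\label{thm:time}
In a well-separated instance with resolution $\gamma$, every optimal policy is constant from some round
\[
T\le1+12\,n|K|\,L^{n}+2L^{n-1}\ln(1/q_{\min})
\]
onward.
\end{theorem}

\begin{proof}[\normalfont\bfseries Proof Sketch of Theorem~\ref{thm:time}]
We may assume $|K|\ge2$. Fix an optimal policy, and let $b_t$ be its belief in round $t$. Put $\beta=\gamma^3/9$. Call round $t$ \emph{$m$-concentrated} if $b_t(m)\ge1-\beta$, and \emph{unconcentrated} if this holds for no $m$. Between consecutive entries of $P$, the potential $\rho(b_t)$ grows at least logistically, which gives the first lemma.

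\begin{lemma}\label{lem:unconc}
At most $12n|K|L$ rounds are unconcentrated.
\end{lemma}

Let $k_m$ be the favorite category of type $m$, and let $R_m=1/(1-P(k_m,m))$.

\begin{lemma}\label{lem:order}
If round $s$ is $m$-concentrated, then $\pi_s=k_m$. If, in addition, a later round is $m'$-concentrated with $m'\ne m$, then $R_{m'}>R_m$.
\end{lemma}

The belief leaves a type only when another type catches up with it. That other type gains at least $\gamma$ in relative log-weight in each round concentrated on the leader, and it loses at most $\ln(1/\gamma)$ in any other round. Each change of leader therefore multiplies the elapsed time by roughly $L$ at most, and there are at most $n-1$ changes.
\end{proof}

All $n$ factors of $L$ are needed, even under distinct preferences.

\begin{theorem}\label{thm:time-lower}
For every $n\ge3$ and every sufficiently small $\gamma>0$, there is a DP instance with $n$ types, $n+1$ categories, resolution $\gamma$ and $q_{\min}\ge1/(50n)$ in which every optimal policy switches at some round $t\ge(L/3)^n$.
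\end{theorem}

\section{Discussion and Future Work}

Optimal policies in \prob{} converge whether or not the RS can identify the user. In the worst case they do so after exponentially many switches and rounds, so the fast convergence observed in~\cite{KB1,KB2} does not extend to all instances.

Three questions remain open. First, our bounds on the number of switches per level of depth are $\Omega(1/\gamma)$ and $O(\gamma^{-2}\ln\gamma^{-1})$, and we do not know the correct power of $\gamma$. Second, we do not know whether the number of switches is bounded by a function of $|M|$ and $|K|$ alone. By Theorem~\ref{thm:switch-lower}, such a function would be at least exponential. Third, Example~\ref{ex:ties} leaves room for a bound on the convergence time of general rational instances in terms of their encoding length.

\appendix

\section{Omitted Proofs from Section~\ref{sec:conv}}\label{app:conv}

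\subsection{The Upper Bound}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:main}]
Let $\pi$ be optimal and $B=20\Lambda/\gamma^2$. Say that a switch at round $t$ lies in an interval $I$ if $t,t+1\in I$. We show by induction on $h$ that if $I$ is finite and $K_I$ has depth at most $h$, then at most $B^h-1$ switches lie in $I$.

If $h=0$, then $S(K_I)=\emptyset$ and there is no switch. Let $h\ge1$, and suppose that $I$ contains a switch, the last one being at round $t$. Shorten $I$ so that it ends at $t+1$. This keeps all its switches and does not increase the depth. The type that witnesses the last switch belongs to $S(K_I)$ and has positive weight in round $t+1$. Hence Lemma~\ref{lem:partition} partitions $I$ into at most $B$ intervals $J$, and each $K_J$ has depth at most $h-1$. Counting the switches inside and between the parts gives at most $B(B^{h-1}-1)+B-1=B^h-1$.

Applying this to $I=[1,f]$ for every $f$ proves the theorem.
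\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:const}]
Let $\pi$ be optimal, with no switch at round $T$ or later. Then $P(\pi_t,m)=P(\pi_T,m)$ whenever $t\ge T$ and $w_t(m)>0$. Replacing all later categories by $\pi_T$ therefore leaves every weight unchanged, and so it preserves the value $\sum_{t\ge2}\sum_m w_t(m)$.

If all entries are positive and no two rows are identical, every change of category is a switch. The same holds in a DP instance with $|K|\ge2$, since $w_t\ne0$ for all $t$. The last claim follows because a DP instance has depth at most $1$.
\end{proof}

\subsection{Proofs of the Auxiliary Lemmas}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:step}]
Write $W,\rho$ for the values at $b$ and $W',\rho'$ for those at $b'$. Let $p=p_k(b)$, $\eps=\eps(b,k)$, $g=g(b,k)$ and $x_m=P(k,m)$. Every type in the support of $b'$ has $x_m\ge\gamma$. Repeating $k$ therefore shows that $W'\ge1/(1-\gamma)$, that is, $\rho'\ge\gamma$.

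Let $\sigma$ be optimal for $b'$, and put $\nu_m=b(m)y^\sigma(m)\ge b(m)$. Then
\begin{equation}\label{eq:moments}
\sum_m\nu_m\le W,\qquad \sum_m\nu_mx_m=pW',\qquad \sum_m\nu_mx_m^2\le p(W'-1)=\rho'pW'.
\end{equation}
The first relation evaluates $\sigma$ at $b$, and the second evaluates $\sigma$ at $b'$. The third evaluates at $b'$ the policy that recommends $k$ once and then follows $\sigma$. Since $pW'=W-1-\eps$, we obtain
\begin{equation}\label{eq:var}
\sum_m b(m)(x_m-\rho')^2\le\sum_m\nu_m(x_m-\rho')^2\le\rho'(\rho'W-pW')=\rho'\Big(1-\frac W{W'}+\eps\Big).
\end{equation}
We have $0<\rho'<1$ and $1-W/W'\le\ln(W'/W)$. Hence $\ln(W'/W)+\eps$ is nonnegative and bounds the left side of \eqref{eq:var}, which proves the last claim.

From $\ln(W'/W)\ge-\eps$ we also get $|\ln(W'/W)|\le g$. Since $W,W'\ge1$, it follows that $|\rho'-\rho|=|1/W-1/W'|\le|\ln(W'/W)|\le g$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:quiet}]
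Write $g_t=g(b_t,k_t)\ge0$ and $\rho_t=\rho(b_t)$. By Lemma~\ref{lem:step} in round $s$, some entry $v$ satisfies $|v-\rho_{s+1}|\le\gamma/3$. Since $\rho_{s+1}\ge\gamma$, this entry is positive, and so $v\ge\gamma$. The same lemma gives
\[
|v-\rho_{t+1}|\le\gamma/3+\gamma^2/9\le\gamma/2\qquad(s\le t\le f).
\]
Any entry $x\ne v$ has $|x-v|\ge\gamma$, and thus $|x-\rho_{t+1}|\ge|x-v|/2$. Consequently,
\[
\sum_m b_t(m)\big(P(k_t,m)-v\big)^2\le4g_t.
\]
Put $a_t=4g_t/\gamma^2$, so that $\sum_t a_t\le4/9$. Using $|x-v|\ge\gamma$ again, we get
\[
b_t\{m:P(k_t,m)\ne v\}\le a_t,\qquad p_{k_t}(b_t)\le v+\gamma a_t\le v(1+a_t).
\]
The first inequality at $t=s$ proves the first claim.

Let $C_t$ be the set of types $m$ with $P(k_u,m)=v$ for all $s\le u<t$, so $C_s=M$. By Bayes' rule,
\[
b_{t+1}(C_{t+1})=\frac{v\,b_t(C_{t+1})}{p_{k_t}(b_t)}\ge b_t(C_{t+1})-a_t\ge b_t(C_t)-2a_t.
\]
Summing over $t$ gives $b_{f+1}(C_{f+1})\ge1-8/9$.
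\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:partition}]
Let $S=S(K_I)$. In this proof, $W$, $\eps$ and $g$ refer to the sub-instance with categories $K_I$ and types $S$. For $t\in I$, let $b_t$ be the restriction of $w_t$ to $S$, normalized to a belief. It is well defined by the hypothesis, and $b_{t+1}=\tau(b_t,\pi_t)$ for $t<f$.

We first bound the Bellman gaps. Fix $t\in I$ with $t<f$, let $h=f-t+1$, and let $\sigma$ be optimal for $b_t$ in the sub-instance. Overwrite $\pi_t,\dots,\pi_f$ by $\sigma_1,\dots,\sigma_h$, and keep the rest of $\pi$. Types outside $S$ are unaffected, because their entries are constant on $K_I$. The optimality of $\pi$ and \eqref{eq:tail} thus give
\[
\langle b_t,y^{\pi[t:]}\rangle\ge W(b_t)-(1-\gamma)^h/\gamma.
\]
On the other hand, $(\pi_t,\dots,\pi_f,\pi_f,\pi_f,\dots)$ is a policy of the sub-instance that starts with $\pi_t$. By \eqref{eq:tail} again,
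\[
\langle b_t,y^{\pi[t:]}\rangle\le1+p_{\pi_t}(b_t)W(b_{t+1})+(1-\gamma)^h/\gamma.
\]
Therefore $\eps(b_t,\pi_t)\le2(1-\gamma)^{f-t+1}/\gamma$.

Let $H=\lceil2\Lambda/\gamma\rceil$, so that $(1-\gamma)^H\le\gamma^2/e^2$. The logarithms in the gains telescope, and $1\le W\le1/\gamma$. Hence
\[
\sum_{t=s}^{f-H}g(b_t,\pi_t)\le\ln\frac1\gamma+\frac{4(1-\gamma)^H}{\gamma^2}\le\Lambda.
\]
Scan the rounds $s,\dots,f-H$ in order. Mark a round if the gain accumulated since the previous mark, including the gain of this round, exceeds $\gamma^2/9$. Gains are nonnegative, so at most $9\Lambda/\gamma^2$ rounds are marked.

Partition $I$ into the maximal stretches of unmarked scanned rounds and singletons for all other rounds. A singleton $J$ has $S(K_J)=\emptyset$. For an unmarked stretch $J$, Lemma~\ref{lem:quiet} provides a type in $S$ whose entries are constant on $K_J$. In both cases $S(K_J)\subsetneq S$. Since $\gamma\le\frac12$, the number of parts is at most
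\[
18\Lambda/\gamma^2+1+H\le18\Lambda/\gamma^2+2+2\Lambda/\gamma\le20\Lambda/\gamma^2.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

The construction makes the optimal policy run like a counter in base $r$. We analyze it through a fluid limit, a standard method in queueing theory (see, e.g.,~\cite{Dai}).

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:switch-lower}]
\emph{The matrix.} The categories are $0,\dots,d$. The types are the pairs $(j,i)$ with \emph{level} $1\le j\le d$ and index $1\le i\le2r$. Let $\delta=1/(10r)$ and $P(k,(j,i))=\exp(-1+\delta\,a_k(j,i))$, where
\[
a_k(j,i)=\begin{cases}
2i+\mathbf 1[i\text{ is odd}]&k<j,\\
2i+\mathbf 1[i\text{ is even}]&k=j,\\
-2i&k=j+1,\\
0&k>j+1.
\end{cases}
\]
The entries lie in $[e^{-1.4},e^{-0.5}]$, and unequal entries differ by at least $e^{-1.4}\delta\ge1/(41r)$. All entries are positive and no two rows are identical, so every change of category is a switch.

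\emph{The schedule.} Let $\ell_j=(2r)^j$, and define words over the categories by
\[
Z_0=0,\qquad Z_j=\big(Z_{j-1}\;j^{\,\ell_{j-1}}\big)^r,
\]
where exponents denote repetition. The word $Z_j$ has length $\ell_j$ and consists of $2r$ \emph{phases} of length $\ell_{j-1}$. Odd phases use categories below $j$, and even phases use $j$. We view $Z_d$ as a schedule on the time interval $[0,\ell_d]$, with each letter lasting one unit.

For $1\le i<2r$, consider the rate $a_k(j,i+1)-a_k(j,i)$. It equals $1$ in one of the two cases $k<j$ and $k=j$, and $3$ in the other. It equals $-2$ for $k=j+1$ and $0$ for $k>j+1$. Its integral over a copy of $Z_j$ is therefore $2\ell_j$. Between consecutive copies of $Z_j$, the schedule has $\ell_j$ letters $j+1$ and otherwise only larger letters. Hence the integral from the start of one copy to the start of the next is zero.

\emph{The prior.} Choose numbers $u_{j,i}$ such that $u_{j,i}-u_{j,i+1}$ equals the integral of this rate over the first $i$ phases of $Z_j$. Add a constant to each level so that $u_{j,i}\ge u_{j',i'}+9r\ell_d+1$ whenever $j>j'$. For a positive integer $N$, let $q_N(j,i)$ be proportional to $\exp(\delta Nu_{j,i})$. Suppose, for contradiction, that every $q_N$ has an optimal policy $\pi^N$ with fewer than $r^d$ switches.

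\emph{The limit.} Let $x^N_k(t/N)$ be the number of occurrences of $k$ in the first $t$ rounds of $\pi^N$, divided by $N$, and interpolate linearly. These functions are nondecreasing and $1$-Lipschitz. Along a subsequence, they converge uniformly on $[0,\ell_d]$ to functions $x_k$ with $\sum_kx_k(s)=s$. Define
\[
u_{j,i}(s)=u_{j,i}+\sum_k a_k(j,i)\,x_k(s),\qquad D_{j,i}(s)=u_{j,i+1}(s)-u_{j,i}(s).
\]
Up to a factor common to all types, the weight of $(j,i)$ in round $t\le N\ell_d$ is $\exp\big(\delta N(u_{j,i}(t/N)+o(1))\big)$, uniformly in $t$. Any two values of $a$ differ by at most $9r$, so $u_{j,i}(s)\ge u_{j',i'}(s)+1$ whenever $j>j'$.

Say that $(j,i)$ \emph{leads} at time $s$ if $u_{j,i}(s)>u_{j,i'}(s)$ for all $i'\ne i$. The limit obeys the following rule.
\begin{quote}
$(*)$ Suppose that $(j,i)$ leads throughout an open interval. If $i$ is odd, then $x_j$ is constant there. If $i$ is even, then $x_0,\dots,x_{j-1}$ are constant there.
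\end{quote}
To see this, compare category $j$ with a category $k<j$. Types of level above $j$ are indifferent between them. On a compact subinterval, $(j,i)$ outweighs every other type of level at most $j$ by a factor $e^{\Omega(N)}$. It strictly prefers $k$ if $i$ is odd and $j$ if $i$ is even. For large $N$, \eqref{eq:dev} therefore excludes the category that it likes less. This proves $(*)$.

\emph{The limit follows the schedule.} We show by downward induction on $j$ that $x_j(s)$ is the time that $Z_d$ spends on category $j$ during $[0,s]$. Let $j\ge1$, and assume this for all categories above $j$. Outside the copies of $Z_j$, those categories take up all the time, so $x_0,\dots,x_j$ are constant. Inside a copy, $x_0+\dots+x_j$ has slope $1$, so every $D_{j,h}$ is strictly increasing. Moreover, $D_{j,h}$ depends on $x_0,\dots,x_{j-1}$ only through their sum. It therefore takes its scheduled values for as long as $x_j$ does. By the choice of $u$, the scheduled value of $D_{j,h}$ vanishes at the end of phase $h$ of every copy.

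Suppose that $x_j$ has followed the schedule up to the start of phase $i$ of some copy. At that time, $D_{j,h}\ge0$ for $h<i$ and $D_{j,h}<0$ for $h\ge i$. Let $s^*$ be the first later time at which the phase ends or some $D_{j,h}$ with $h\ge i$ reaches zero. Strictly between the start of the phase and $s^*$, type $(j,i)$ leads. By $(*)$, $x_j$ follows the schedule up to $s^*$. Then so does every $D_{j,h}$, which forces $s^*$ to be the end of the phase. Proceeding phase by phase completes the induction step. The claim for $j=0$ follows from $\sum_kx_k(s)=s$.

By uniform convergence, for large $N$ in the subsequence and every $1\le s\le\ell_d$, the $s$-th letter of $Z_d$ occurs in $\pi^N$ during rounds $N(s-1)+1,\dots,Ns$. The word $Z_d$ contains $r^d$ disjoint copies of $01$. Hence $\pi^N$ has at least $r^d$ switches, a contradiction.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:time}}\label{app:time}

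\subsection{The Upper Bound}

Throughout this subsection, the instance is well-separated, $|K|\ge2$, and $\pi$ is optimal. Since $w_t\ne0$, each belief $b_t$ is defined and $\pi[t:]$ is optimal for it. Thus $\eps(b_t,\pi_t)=0$. By \eqref{eq:var}, $W_t=W(b_t)$ and $\rho_t=\rho(b_t)$ are nondecreasing. We also use that entries $0<v<v'$ satisfy $\ln(v'/v)\ge v'-v\ge\gamma$.

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:time}]
By Lemmas~\ref{lem:unconc} and~\ref{lem:order}, there is a least $T$ such that all rounds $t\ge T$ are concentrated on one and the same type. The policy is constant from round $T$ onward. Let $m_1,\dots,m_h$ be the types that have a concentrated round before $T$, in order of appearance, and let $N_j$ be the number of $m_j$-concentrated rounds before $T$. By Lemma~\ref{lem:order}, all $m_j$-concentrated rounds precede all $m_{j+1}$-concentrated rounds. Put
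\[
Q=\ln(1/q_{\min}),\qquad X_j=12n|K|L+N_1+\dots+N_j.
\]

Fix $j$. Let $t$ be the last $m_j$-concentrated round before $T$, and let $k=k_{m_j}$. Round $t+1$ is not $m_j$-concentrated, by the choice of $t$ if $t+1<T$, and by the minimality of $T$ otherwise. Thus the posterior probability of $m_j$ falls in round $t$. Some type $m$ with $w_t(m)>0$ must therefore have $P(k,m)>P(k,m_j)$. In particular, the column of $m_j$ does not contain the largest entry of $P$. This holds for every $j$, so $h\le n-1$.

Consider the ratio of the weights of $m$ and $m_j$. It starts at $q_{\min}$ or more. Each of the $N_j-1$ rounds before $t$ that are $m_j$-concentrated multiplies it by at least $e^\gamma$. Each of the other rounds before $t$ multiplies it by at least $\gamma$, because $w_t(m)>0$, and there are at most $X_{j-1}$ such rounds. In round $t$ the ratio is at most $\beta/(1-\beta)\le e^{-\gamma}$. Taking logarithms gives
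\[
\gamma N_j\le Q+X_{j-1}\ln(1/\gamma).
\]
Hence $X_j\le LX_{j-1}+Q/\gamma$. Since $2+1/\gamma\le2L$, we get $X_j+2Q\le L(X_{j-1}+2Q)$. We conclude that
\[
T-1\le X_h\le L^{n-1}\big(12n|K|L+2Q\big).\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:unconc}]
Let $\eta=\gamma^6/72$, and suppose that round $t$ is unconcentrated. At most one type has its entry in row $\pi_t$ at distance less than $\gamma/2$ from $\rho_{t+1}$. The other types have total probability at least $\beta$. By \eqref{eq:var},
\[
\frac{\beta\gamma^2}{4}\le1-\frac{W_t}{W_{t+1}}=W_t(\rho_{t+1}-\rho_t)\le\frac{\rho_{t+1}-\rho_t}{\gamma}.
\]
Thus $\rho_{t+1}-\rho_t\ge2\eta$. For each entry $v$, at most one unconcentrated round therefore has $|\rho_t-v|<\eta$.

Next, let $v<v'$ be consecutive values among the entries of $P$. Every entry $x$ satisfies $(x-v)(x-v')\ge0$. We average this quadratic, as in the proof of the Bhatia--Davis inequality~\cite{BD}, using the weights $\nu_m$ from \eqref{eq:moments}. Since $p_{\pi_t}(b_t)W_{t+1}=W_t-1=\rho_tW_t$, this gives
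\[
\rho_t\rho_{t+1}-(v+v')\rho_t+vv'\ge0.
\]
The inequality can be rearranged in two ways:
\[
\rho_t(\rho_{t+1}-v)\ge v'(\rho_t-v),\qquad \rho_t(v'-\rho_{t+1})\le v(v'-\rho_t).
\]
If $\rho_t$ and $\rho_{t+1}$ both lie in $[v+\eta,v'-\eta]$, it follows that $v>0$ and
\[
\frac{\rho_{t+1}-v}{v'-\rho_{t+1}}\ge\frac{v'}{v}\cdot\frac{\rho_t-v}{v'-\rho_t}\ge e^\gamma\,\frac{\rho_t-v}{v'-\rho_t}.
\]
On this interval the quotient $(\rho-v)/(v'-\rho)$ lies in $[\eta,1/\eta]$. Hence at most $1+2\ln(1/\eta)/\gamma$ rounds have $\rho_t\in[v+\eta,v'-\eta]$.

There are at most $n|K|$ entries, and $\rho_t$ always lies between the smallest and the largest. As $\ln(1/\eta)\le6\Lambda-1$, the number of unconcentrated rounds is at most
\[
n|K|\big(2+2\ln(1/\eta)/\gamma\big)\le12n|K|L.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:order}]
Let round $s$ be $m$-concentrated. If $\pi_s\ne k_m$, then the left side of \eqref{eq:dev} for $k=k_m$, divided by the total weight, is at least $(1-\beta)\gamma-\beta/\gamma>0$. Hence $\pi_s=k_m$.

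The largest possible value of $y^\sigma(m)$ is $R_m$, and it is attained by repeating $k_m$. For every other type, $y^\sigma$ lies in $[1,1/\gamma]$. Therefore
\[
W_s\in\big[R_m-\beta(R_m-1),\ R_m+\beta(1/\gamma-R_m)\big].
\]
This interval depends only on $R_m$, contains $R_m$, and has length at most $\gamma^2/9$. Now let round $t>s$ be $m'$-concentrated, with $m'\ne m$. Unequal values of $R$ differ by at least $\gamma$, so $W_s\le W_t$ implies $R_m\le R_{m'}$.

Suppose that $R_m=R_{m'}$. The total gain of rounds $s,\dots,t-1$ is then $\ln(W_t/W_s)\le W_t-W_s\le\gamma^2/9$, so Lemma~\ref{lem:quiet} applies. Its first conclusion forces $v=P(\pi_s,m)$. No other type has this entry in row $\pi_s$, so its second conclusion gives $b_t(m)\ge1/9>\beta$. This contradicts $b_t(m')\ge1-\beta$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:time-lower}]
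Asymptotic notation refers to $\gamma\to0$ with $n$ fixed.

\emph{The instance.} The categories are $0,\dots,n$ and the types are $1,\dots,n$. We also refer to type $n$ as type $0$. The \emph{high} entries are
\[
P(j,j)=\tfrac12+2j\gamma\quad(0\le j\le n),\qquad P(j,j+1)=\tfrac12+(2j+1)\gamma\quad(0\le j<n).
\]
The remaining entries are \emph{low}, and we take them to be distinct elements of $\{\gamma,2\gamma,\dots,n^2\gamma\}$. Thus the high categories of a type $1\le m<n$ are $m-1$ and $m$, and those of type $n$ are $0$, $n-1$ and $n$. Let $q(1)=q(n)=0.49$, and let the other types share $0.02$ equally. For small $\gamma$, the instance is DP with resolution $\gamma$, the low entries are at most $0.1$, and the high entries lie in $[0.5,0.6]$. In particular, $1\le y^\sigma(m)\le3$ for every policy $\sigma$.

\emph{Three comparisons.} Let $\pi$ be optimal and $0\le j<n$. Write $z_t$ for the total weight in round $t$ of the types other than $j$ and $j+1$. If $\pi_t=k\ne j$, then applying \eqref{eq:dev} to the replacement of $k$ by $j$ gives the following.
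\begin{itemize}
\item[(a)] If $k$ is low for type $j$, then $0.4\,w_t(j)\le6n\gamma\,w_t(j+1)+2z_t$.
\item[(b)] If $k$ is low for type $j+1$, then $0.4\,w_t(j+1)\le6n\gamma\,w_t(j)+2z_t$.
\item[(c)] If $k=j-1$, then $\gamma\,w_t(j)\le2z_t$.
\end{itemize}
In (a) and (b), we used that high entries differ by at most $2n\gamma$. In (c), we used that category $j-1$ is low for type $j+1$, which holds because $n\ge3$.

\emph{The order of the runs.} A \emph{run} is a maximal stretch of rounds with the same category. We claim that $\pi$ begins with finite runs of the categories $0,1,\dots,n-1$, in this order. We also claim that in the round $t$ that follows run $j$, the types other than $j+1$ have total weight $O(\gamma)\,w_t(j+1)$.

Every category other than $0$ is low for type $0$ or for type $1$, so (a) and (b) with $j=0$ give $\pi_1=0$. Now suppose that the claims hold for the runs before $j$ and that run $j$ has begun. This run is finite. Otherwise the belief would converge to type $j+1$, which strictly prefers category $j+1$, contrary to \eqref{eq:dev}. Let $t$ be the round that follows the run, and let $k=\pi_t$. Each round of the run multiplies $z/w(j)$ by $O(\gamma)$.

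If $j=0$, then $z_t=O(\gamma)\,w_t(0)$ and $w_t(1)\ge w_t(0)$. By (b), $k$ is high for type $1$. So $k=1$, which is low for type $0$. If $j\ge1$, the induction hypothesis gives $z_t=O(\gamma^2)\,w_t(j)$. By (c), $k\ne j-1$, and so $k$ is low for type $j$.

In both cases (a) yields $w_t(j)=O(\gamma)\,w_t(j+1)$, which proves the claim about the weights. Then (b) shows that $k$ is high for type $j+1$. If $j+1<n$, this means that $k=j+1$, and the induction continues.

\emph{The lengths of the runs.} Let $T_j$ be the length of run $j$, and let $D_j=\ln\big(w(j)/w(j+1)\big)$. Each round of run $j$ lowers $D_j$ by at most $2\gamma$, and after the run $D_j\le-\Lambda+O(1)$. Initially $D_0=0$, so
\[
T_0\ge\frac{\Lambda-O(1)}{2\gamma}\ge\frac L3.
\]
We show by induction that $T_j\ge(L/3)\,T_{j-1}$ for $1\le j<n$. Initially $D_j=O(1)$. Each round before run $j-1$ lowers $D_j$ by at most $\Lambda$, and by the induction hypothesis there are $o(T_{j-1})$ such rounds. Category $j-1$ is high for type $j$ and low for type $j+1$, so each round of run $j-1$ raises $D_j$ by at least $\ln\big(1/(2n^2\gamma)\big)=\Lambda-O(1)$. Hence $D_j\ge(1-o(1))\Lambda T_{j-1}$ when run $j$ begins. It is negative when the run ends, and so
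\[
T_j\ge(1-o(1))\,\frac{\Lambda}{2\gamma}\,T_{j-1}\ge\frac L3\,T_{j-1}.
\]
Therefore $T_{n-1}\ge(L/3)^n$, and the policy switches at the last round of run $n-1$.
\end{proof}

\end{document}
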